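# Optimal Depth of Diffusion Transformers for Imputation: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Chen (2025) represent the conditional score of a partially observed Gaussian process by a transformer of depth $\tilde{\mathcal O}(\kappa_c^2\kappa_o)$, where $\kappa_c$ and $\kappa_o$ are the condition numbers of the conditional and observed covariances. We show that the right order at accuracy $\epsilon$ is
$$\min\{\kappa_c^{1/2},\,(\kappa_c\kappa_o)^{1/4}\}\,\log(1/\epsilon).$$
We attain this depth with their transformer blocks, up to a logarithm of the ratio of prior to posterior variance. We prove two matching lower bounds on explicit stationary processes for which this ratio is one. The first covers unrolled linear iterations of any width. The second covers nonlinear transformers with Lipschitz layers on long sequences, with any number of heads and with weights that depend arbitrarily on the kernel. In one example, two convolutions produce an exact conditional sample, yet the score at an intermediate noise level needs depth of order $\kappa_c^{1/4}\log(1/\epsilon)$.

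## 1 Introduction

Diffusion models are a standard tool for filling gaps in time series (Tashiro et al., 2021). One network receives the observed frames, a noisy copy of the missing frames and the missing pattern, and returns a conditional score. The pattern is revealed only at test time. Even for Gaussian data, the network must therefore solve a new linear system for each input.

Ye and Chen (2025) do this by unrolling two nested loops of gradient descent. The outer loop inverts the noised conditional covariance, and the inner loop inverts the observed covariance. For sequences of length $H$ and dimension $d$, their Theorem 1 gives depth $\mathcal O(\kappa_c^2\kappa_o\log^3(Hd\kappa_c\kappa_o/\epsilon))$. Accelerating both loops suggests $\sqrt{\kappa_c\kappa_o}$ as the limit of improvement. This raises two questions:

> *How does the necessary depth depend on the two condition numbers?*
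>
> *Is that depth a cost of imputation, or a cost of diffusion?*

The answers are governed by
$$\kappa_\star=\min\{\kappa_c,\sqrt{\kappa_c\kappa_o}\}.$$

- **Shallower score networks.** Depth $\tilde{\mathcal O}(\sqrt{\kappa_\star})$ suffices for all admissible patterns and all diffusion times (Theorem 1). Up to logarithms, this is at most the square root of what nested acceleration gives.

- **Matching lower bounds.** For polynomially small $\epsilon$, depth $\Omega(\sqrt{\kappa_\star}\log(1/\epsilon))$ is necessary. For unrolled iterations this holds at polynomial sequence length (Theorem 2). For stable nonlinear transformers it holds as $H\to\infty$ (Theorem 3).

- **A cost created by diffusion.** There is a process for which the conditional mean, the clean score and exact conditional sampling all take constant depth, while the diffused score does not (Corollary 2).

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. For index sets $I,J$, $A_{IJ}$ is a submatrix and $P_I$ is a coordinate projection. The Chebyshev polynomial of degree $k$ is $T_k$.

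## 2 Related Work

Mei and Wu (2025) approximate scores by algorithm unrolling, and Fu et al. (2024) do so for Gaussian process data. To our knowledge, the bound of Ye and Chen is the best known for the conditional score with transformers. NeuMiss networks (Le Morvan et al., 2020) unroll a masked Neumann series for the conditional mean. Our upper bound combines Chebyshev acceleration (Saad, 2003) with an inexact block factorization (Benzi et al., 2005). Fourth roots of condition numbers are familiar from extended Krylov methods, which apply both a matrix and its inverse (Druskin and Knizhnerman, 1998).

The closest lower bounds are those of Gatmiry et al. (2024) for in-context regression. They obtain depth $\Omega(\sqrt\kappa)$ for a restricted form of attention and $\Omega(\log\kappa)$ without the restriction. Celentano et al. (2020) and Dudeja et al. (2024) prove limits for nonlinear iterations that multiply by a given random matrix or by functions of it. In our setting the kernel is deterministic and known, and the mixing layers need not be functions of it. The multi-layer lower bounds of Chen et al. (2024) concern decoder-only transformers, whereas ours allow bidirectional attention.

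Theorem 2 uses the symmetrization method of Minsky and Papert (1969). Theorem 3 uses a rank argument in the spirit of Nisan and Wigderson (1996), together with color coding (Alon et al., 1995). Spectra of random Paley submatrices were studied by Magsino et al. (2021). We prove the facts about these spectra that we need.

## 3 Conditional Scores and Score Networks

### 3.1 Gaussian Process Data and Missing Patterns

The sequence is $x\sim\mathcal N(0,\Gamma\otimes\Lambda)$. Here $\Gamma\in\mathbb R^{H\times H}$ is symmetric Toeplitz, $\Lambda\in\mathbb R^{d\times d}$, and both are positive definite. When $d=1$ we take $\Lambda=1$.

A pattern splits the frames into an observed set $O$ and a missing set $M$, independently of $x$. Put $m_i=\mathbf 1\{i\in M\}$ and $Q=\Gamma^{-1}$. The temporal conditional covariance is
$$\Gamma_{\rm cond}=\Gamma_{MM}-\Gamma_{MO}\Gamma_{OO}^{-1}\Gamma_{OM}=(Q_{MM})^{-1}.$$
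One network must serve a whole family of admissible patterns.

**Assumption 1.** There are $a,c>0$ and $\kappa_o,\kappa_c\ge1$ such that every admissible pattern satisfies
$$aI\preceq\Gamma_{OO}\preceq\kappa_o aI,\qquad cI\preceq\Gamma_{\rm cond}\preceq\kappa_c cI.$$

We write $\varrho=\|\Gamma\|/(\kappa_c c)$ for the ratio of the prior scale to the posterior scale. The condition numbers of Ye and Chen carry an extra factor $\kappa(\Lambda)$, which we will not need.

The forward process is $v_t=\alpha_tx_M+\sigma_t\xi_M$, with $\alpha_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$ and standard Gaussian $\xi$. Let $s=\sigma_t^2/\alpha_t^2$ and $z=(x_O,v_t/\alpha_t)$. Then $z$ has covariance $\Sigma_t=\Gamma\otimes\Lambda+sP_M\otimes I_d$, and the conditional score is
$$\mathbf s^*=\nabla\log p_t(v_t\mid x_O)=-\alpha_t^{-1}(\Sigma_t^{-1}z)_M.\tag{1}$$
Given a distribution on admissible patterns, the error per entry of an approximation is defined by
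$$\mathrm{Err}_t(\tilde{\mathbf s})^2=\frac{\sigma_t^2}{Hd}\,\mathbb E\|\tilde{\mathbf s}-\mathbf s^*\|^2.$$

### 3.2 Network Classes

A *ReLU transformer* uses the blocks of Ye and Chen. Each block applies
$$Y\mapsto Y+\sum_hV^hY\,\mathrm{ReLU}\big((Q^hY)^\top K^hY\big),$$
followed by a residual tokenwise ReLU layer. Our encoder gives token $i$ its data, the features $(m_i,1,i,i^2)$, $\mathcal O(d)$ functions of $t$, and empty registers.

For lower bounds we fix $t$ and take $d=1$. All weights may depend on $\Gamma$ and $t$.

**Definition 1.** An *unrolled network* of depth $L$ returns $(G_0W_1G_1\cdots W_LG_Lz)_M$. The $W_l$ are arbitrary matrices that do not depend on the pattern. Each $G_l$ is block diagonal, and its $i$-th block is a function of $m_i$. Block sizes are unrestricted.

This class contains the nested gradient descent of Ye and Chen with fixed step sizes, and its variants with momentum or fixed preconditioners.

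**Definition 2.** Let $B\ge1$. A *$(D,L,B)$-stable transformer* computes
$$y_i^0=\phi_i^0(m_i,z_i),\qquad y_i^l=\phi_i^l\Big(\sum_{j}\Psi_{ij}^l(y_i^{l-1},y_j^{l-1})\Big),\quad l=1,\dots,L,$$
and returns the first coordinates of $y_i^L$ for $i\in M$. It satisfies two conditions.

1. The maps $\phi_i^0(m_i,\cdot)$ and $\phi_i^l$ are $B$-Lipschitz, with values in $[-B,B]^D$.
2. Each attention map $A^l(Y)=\big(\sum_j\Psi^l_{ij}(y_i,y_j)\big)_i\in\mathbb R^{D\times H}$ is $B$-Lipschitz on $[-B,B]^{D\times H}$ in Frobenius norm.

The pair functions $\Psi^l_{ij}$ are otherwise arbitrary. They can represent residual connections, any positional embedding, and any number of content-dependent ReLU heads. Some regularity is unavoidable in a class this broad. Without it, one block could pack all the rounded inputs into a single real number and decode the answer.

## 4 Score Approximation by Switching Between Precision and Covariance

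Take $d=1$ and let $y=\Sigma_t^{-1}z$. The vector $y_M$ can be found from either of two systems:
$$(I+sQ_{MM})\,y_M=(Qz)_M,\qquad\quad(\Gamma+sP_M)\,y=z.\tag{2}$$
The first follows by multiplying the second by $Q$ and keeping the rows in $M$. It needs no inner loop, because $Q$ does not depend on the pattern and can be stored in the weights.

The first system is easy at low noise and the second at high noise. We solve them at depths of roughly $\sqrt{1+s/c}$ and $\sqrt{\kappa_o(1+\kappa_cc/s)}$. The two costs cross near $s=c\sqrt{\kappa_c\kappa_o}$, which produces the fourth root.

**Theorem 1.** Suppose Assumption 1 holds, and let $T>0$ and $\epsilon\in(0,1)$. There is a ReLU transformer with token dimension $\mathcal O(d)$, at most $\max\{2H,d\}$ heads per block, and depth
$$L=\mathcal O\Big(\min\big\{\kappa_c^{1/2},\ (\kappa_c\kappa_o)^{1/4}\log(2+\varrho)\big\}\log(2/\epsilon)\Big)\tag{3}$$
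such that, for every admissible pattern, every $t\in(0,T]$ and every input,
$$\|\tilde{\mathbf s}-\mathbf s^*\|\le\sigma_t^{-1}\epsilon\,(z^\top\Sigma_t^{-1}z)^{1/2}.\tag{4}$$

The proof is in Appendix A. Since $z^\top\Sigma_t^{-1}z\sim\chi^2_{Hd}$, we get $\mathrm{Err}_t\le\epsilon$. Dividing $\epsilon$ by a multiple of $\sqrt{Hd}$ gives error $\sigma_t^{-1}\epsilon$ with high probability, as in Ye and Chen. We do not optimize weight norms.

**Remark 1.** If all patterns with $O,M\ne\emptyset$ are admissible, one may take $\kappa_c\le4\max_O\kappa(\Gamma_{\rm cond})$; see Appendix A.3. So Theorem 1 also improves the earlier bound when condition numbers are maximized pattern by pattern.

## 5 Lower Bounds on Depth

### 5.1 A Process That Is Hard at Intermediate Noise

Our example is observed on a coarse grid with dropouts, so many frequencies alias to the same grid frequency. A few strong frequencies make the observed covariance well conditioned. The score depends on $\Gamma$ through $\Gamma(\Gamma+sI)^{-1}$. This caps the strong frequencies and exposes an ill-conditioned spectrum beneath them.

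Assume $\kappa_\star\ge16$. Let $q=\lfloor\kappa_\star\rfloor$, let $N\ge2$ be coprime to $q$, and let $H=qN$. Identify time $i$ with $(i\bmod q,\ i\bmod N)$. Let $U$ be a symmetric orthogonal circulant $N\times N$ matrix other than $\pm I$. Set
$$\Pi_\pm=\tfrac12(I\pm U),\qquad \Pi_0=\tfrac1q\mathbf 1\mathbf 1^\top\in\mathbb R^{q\times q},\qquad\lambda=\max\{q,\ \kappa_c-(q-1)^2\},$$
and define
$$\Gamma=\Pi_0\otimes(\lambda\Pi_++\kappa_c\Pi_-)+(I-\Pi_0)\otimes(q\Pi_++\Pi_-).\tag{5}$$
The coarse grid $\mathcal C=\{0\}\times\mathbb Z_N$ consists of every $q$-th frame. A pattern is admissible if $O\subseteq\mathcal C$. We write $S=\mathcal C\setminus O$ and view it as a subset of $\mathbb Z_N$. The hard time is $t_\star=\log(1+q)$, at which $s=q$.

**Lemma 1.** The matrix (5) is symmetric Toeplitz and satisfies Assumption 1 with $\varrho=1$. At $t=t_\star$,
$$s(\Sigma_t^{-1})_{SS}=I-f(U_{SS}),\qquad f(u)=\frac{2h_+h_-}{h_++h_--(h_+-h_-)u},$$
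where $h_\pm$ do not depend on $N$ and satisfy
$$h_+\ge\frac12,\qquad\frac1{q+1}\le h_-\le\frac2q,\qquad\theta:=\frac{\sqrt{h_+}-\sqrt{h_-}}{\sqrt{h_+}+\sqrt{h_-}}\ge e^{-6/\sqrt{\kappa_\star}}.$$

### 5.2 Unrolled and Nonlinear Networks

**Theorem 2.** Let $\kappa_\star\ge16$ and $\epsilon\le(4\kappa_\star)^{-2}$. There is a process (5) of length $H=\mathcal O(\kappa_\star^2\log^2(1/\epsilon))$ with the following property. Every unrolled network that satisfies (4) at time $t_\star$, for all admissible patterns and inputs, has
$$L+2\ge\tfrac1{12}\sqrt{\kappa_\star}\,\log(1/\epsilon).$$

Lemma 1 and Theorem 2 are proved in Appendix B. Since $H$ is polynomial in $\kappa_\star$, unrolling cannot lower the exponent even at the price of factors $\mathrm{polylog}(H/\epsilon)$.

That proof bounds the degree of the output in the mask bits. Nonlinear networks have no such bound, and they require a different $U$. For a prime $N\equiv1\pmod 4$, take the Paley matrix
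$$U_{ij}=\frac1{\sqrt N}\Big(\frac{i-j}{N}\Big)+\frac1N,\tag{6}$$
where the bracket is the Legendre symbol. The matrix of Legendre symbols is symmetric, annihilates $\mathbf 1$, and squares to $NI-\mathbf 1\mathbf 1^\top$. Hence $U^2=I$.

**Theorem 3.** Fix $L$, $\kappa_c$ and $\kappa_o$ with $\kappa_\star\ge16$. Use (5) and (6), and observe each frame of $\mathcal C$ independently with probability $1/2$. As $N\to\infty$, every sequence of $(D,L,B)$-stable transformers with $D\log(2BD)=o(\log H)$ satisfies
$$\liminf\ \mathrm{Err}_{t_\star}\ge\frac1{2\kappa_\star}\exp\Big(-\frac{6(L+1)}{\sqrt{\kappa_\star}}\Big).$$

The proof is in Appendices C and D. For constant $D$, the theorem allows Lipschitz constants as large as $H^{o(1)}$.

The algorithm behind Theorem 1 belongs to both classes (Appendix A.3), so the bounds meet.

**Corollary 1.** Let $\kappa_\star\ge16$ and $\epsilon\le(4\kappa_\star)^{-2}$. Over scalar processes satisfying Assumption 1 with $\varrho\le1$, the worst-case depth is $\Theta(\sqrt{\kappa_\star}\log(1/\epsilon))$ for each of the following tasks.

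1. Achieving (4) with an unrolled network.
2. Achieving $\limsup_{H\to\infty}\mathrm{Err}_t\le\epsilon$ with stable transformers that satisfy $D\log(2BD)=o(\log H)$. Here $t$ is fixed and the spectrum of $\Gamma$ stays in a compact subset of $(0,\infty)$.

### 5.3 The Cost of Diffusion

**Corollary 2.** Take $\kappa_o=1$ and $\kappa_c\ge256$ in Theorem 3. For every admissible pattern, the conditional mean, the score at $t=0$ and an exact conditional sample can each be computed with masking and at most two fixed convolutions. Yet error $\epsilon\le1/(16\kappa_c)$ at time $t_\star$ requires stable transformers of depth $\Omega(\kappa_c^{1/4}\log(1/\epsilon))$.

*Proof.* Here $\Gamma_{OO}=aI$. The conditional mean is $(\Gamma P_Ox)_M/a$, and the clean score is $-(Qx)_M$. Let $x'=\Gamma^{1/2}\zeta$ for fresh white noise $\zeta$. By Matheron's rule, $(x'+\Gamma P_O(x-x')/a)_M$ has the conditional law: it is Gaussian with the correct mean and covariance. The matrices $\Gamma$, $Q$ and $\Gamma^{1/2}$ are circulant. The last claim is Theorem 3 with $\kappa_\star=\sqrt{\kappa_c}$. ∎

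## 6 Conclusion and Discussion

The depth needed for the conditional score scales as $\min\{\kappa_c^{1/2},(\kappa_c\kappa_o)^{1/4}\}$. An ill-conditioned observed covariance never pushes it above $\kappa_c^{1/2}$. A perfectly conditioned one lowers it only to $\kappa_c^{1/4}$, and this remaining cost arises at intermediate noise.

The results have three limits. We do not know whether the factor $\log(2+\varrho)$ is necessary for large $\varrho$. Theorem 3 sends $H\to\infty$ first and assumes stability, which the class of Ye and Chen does not impose. It therefore does not cover unstable networks, or nonlinear networks whose depth grows with $H$. Finally, the lower bounds are worst case, and particular kernels may admit much shallower networks.

## A Proof of Theorem 1

We use two classical facts.

- **Chebyshev approximation** (Saad, 2003). For $\kappa\ge1$ and $\delta\in(0,1)$, some polynomial $\pi_{\kappa,\delta}$ of degree $\mathcal O(\sqrt\kappa\log(2/\delta))$ satisfies $|1-u\,\pi_{\kappa,\delta}(u)|\le\delta$ on $[1/\kappa,1]$.
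- **Toeplitz inversion** (Gohberg and Semencul, 1972). The inverse of a positive definite symmetric Toeplitz matrix equals $L_1L_1^\top-L_2L_2^\top$ for some lower triangular Toeplitz matrices $L_1,L_2$.

### A.1 Key Steps for Solving the Linear System

**Step 1: Reduction to $d=1$.** Rotate each token into an eigenbasis of $\Lambda$. The direction with eigenvalue $\lambda_r$ has covariance $\lambda_r(\Gamma+(s/\lambda_r)P_M)$. It suffices to find, for $\Sigma=\Gamma+sP_M$ and $y=\Sigma^{-1}z$, an approximation with
$$s\|\tilde y_M-y_M\|^2\le\epsilon^2\,y^\top\Sigma y.\tag{7}$$
Indeed, apply (7) with $s/\lambda_r$ in place of $s$, divide by $\lambda_r$, and sum over $r$. By (1), the result is (4).

**Step 2: The precision branch.** The matrix $K=(I+sQ_{MM})/(1+s/c)$ has spectrum in $[1/\kappa_1,1]$ whenever $\kappa_1\ge\min\{\kappa_c,1+s/c\}$. Set
$$\tilde y_M=\pi_{\kappa_1,\epsilon}(K)\,(Qz)_M/(1+s/c).$$
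By (2), $\tilde y_M=\pi_{\kappa_1,\epsilon}(K)Ky_M$, so $\|\tilde y_M-y_M\|\le\epsilon\|y_M\|$. Since $\Sigma\succeq sP_M$, (7) follows.

The choice $\kappa_1=\kappa_c$ works for all $s$ and gives the first term of (3). This settles the case $\kappa_o\ge\kappa_c$.

For the second term, assume $\kappa_o<\kappa_c$. We use the precision branch with $\kappa_1=1+\kappa_\star$ when $s\le c\kappa_\star$, and the next branch otherwise.

**Step 3: The covariance branch.** Write $A=\Gamma_{OO}$, $\bar c=\kappa_cc$ and $\delta=\min\{1/2,\varrho^{-1/2}\}$. Define
$$W=\frac1{\kappa_oa}\pi_{\kappa_o,\delta}\Big(\frac A{\kappa_oa}\Big),\qquad R=I-AW,\qquad V=\begin{pmatrix}I&-W\Gamma_{OM}\\0&I\end{pmatrix}.$$
Then $R$ commutes with $A$, $\|R\|\le\delta$, and $\frac12A^{-1}\preceq W\preceq\frac32A^{-1}$.

The matrix $\Gamma'=V^\top\Gamma V$ has blocks $\Gamma'_{OO}=A$ and $\Gamma'_{OM}=R\Gamma_{OM}$, and its Schur complement is still $\Gamma_{\rm cond}$. Using $\Gamma_{MO}A^{-1}\Gamma_{OM}\preceq\Gamma_{MM}$, we get
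$$\Gamma'_{MM}=\Gamma_{\rm cond}+\Gamma_{MO}RA^{-1}R\,\Gamma_{OM}\preceq(\bar c+\delta^2\|\Gamma\|)I\preceq2\bar cI.$$

We also have $V^\top\Sigma V=\Gamma'+sP_M$. Let $\Delta=\mathrm{diag}(A,(2\bar c+s)I)$. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal, so $V^\top\Sigma V\preceq2\Delta$. Conversely, the triangle inequality in the $\Gamma'$-norm gives $u_O^\top Au_O\le2u^\top\Gamma'u+4\bar c\|u_M\|^2$ for all $u$. Hence
$$\Delta\preceq(2+6\bar c/s)\,V^\top\Sigma V.$$

Define the preconditioner
$$\mathcal P=\tfrac13V\,\mathrm{diag}\big(W,(2\bar c+s)^{-1}I\big)V^\top.$$
The matrix $\mathcal P\Sigma$ is self-adjoint in the $\Sigma$-inner product, with spectrum in $[(12+36\bar c/s)^{-1},1]$. For $s>c\kappa_\star$, this interval lies in $[1/\kappa_2,1]$ with $\kappa_2=48\sqrt{\kappa_c/\kappa_o}$. Therefore $\tilde y=\pi_{\kappa_2,\epsilon}(\mathcal P\Sigma)\mathcal Pz$ has relative error at most $\epsilon$ in the $\Sigma$-norm, which implies (7).

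Each application of $\mathcal P$ uses $W$ three times. The total number of multiplications by $\Gamma$ is
$$\mathcal O\big(\sqrt{\kappa_2}\log(2/\epsilon)\cdot\sqrt{\kappa_o}\log(2/\delta)\big)=\mathcal O\big((\kappa_c\kappa_o)^{1/4}\log(2+\varrho)\log(2/\epsilon)\big).$$

### A.2 Constructing the Transformer

Evaluate the polynomials by Horner's rule. Their coefficients depend on neither $t$ nor the pattern. The computation uses $\mathcal O(1)$ registers of dimension $d$ and three operations, each exact in $\mathcal O(1)$ blocks.

1. *Fixed tokenwise linear maps.* Use $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$ in a feedforward layer.

2. *Toeplitz multiplication.* Every function of $i-j\in\{1-H,\dots,H-1\}$ is a linear combination of $\mathrm{ReLU}(i-j-l)$ for $l=-H,\dots,H-2$. Each $i-j-l$ is bilinear in the two tokens, so $2H-1$ heads suffice. This implements $\Gamma$, and also $Q$ by the inversion formula.

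3. *Multiplication by a feature $g_i\in[0,C]$.* We have $\mathrm{ReLU}(g_i-C(i-j)^2)=g_i\mathbf 1\{i=j\}$, and the argument is bilinear in the two tokens. One head per coordinate suffices.

The features needed are $m_i$, $1-m_i$, $\alpha_t^{-1}$ and, for each $s_r=s/\lambda_r$,
$$s_r,\qquad(1+s_r/c)^{-1},\qquad(2\bar c+s_r)^{-1},\qquad\mathbf 1\{s_r\le c\kappa_\star\}.$$
All are nonnegative and bounded on $(0,T]$. Run the two branches in sequence, and use the last feature to give the unused branch zero input. ∎

### A.3 Proofs of Remark 1 and the Upper Bounds in Corollary 1

*Remark 1.* Let $\Gamma_1$ be the conditional covariance for $O=\{1\}$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Since $Q_{11}=Q_{HH}$, this gives $\|Q\|\le2\|\Gamma_1^{-1}\|$. Thus $\Gamma_{\rm cond}\succeq\frac12\lambda_{\min}(\Gamma_1)I$ for every pattern.

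Now condition on a single frame $i\in O$. By stationarity and reversibility, the covariances of the earlier frames and of the later frames are principal submatrices of $\Gamma_1$, up to ordering. Further conditioning reduces covariance, so $\|\Gamma_{\rm cond}\|\le2\|\Gamma_1\|$. ∎

*Corollary 1.* For fixed $t$ and $d=1$, the algorithm alternates multiplications by $\Gamma$ or $Q$ with tokenwise linear maps that depend on $m_i$. It is therefore an unrolled network.

Suppose the spectrum of $\Gamma$ stays in a compact subset of $(0,\infty)$. Then all these maps have norm $\mathcal O(1)$. Given the pattern, each register entry is a centered Gaussian of variance $\mathcal O(1)$. Clipping to $[-\log H,\log H]$ before and after each tokenwise map gives an $(\mathcal O(1),L,\mathcal O(\log H))$-stable transformer. Clipping occurs with probability $H^{-\omega(1)}$, so by Cauchy–Schwarz it changes $\mathrm{Err}_t$ by $o(1)$. ∎

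## B Proofs of Lemma 1 and Theorem 2

### B.1 Proof of Lemma 1

The entries of $\Gamma$ depend only on differences in $\mathbb Z_q\times\mathbb Z_N\cong\mathbb Z_H$, so $\Gamma$ is symmetric circulant. Its eigenvalues $\lambda,\kappa_c,q,1$ lie in $[1,\kappa_c]$. So do those of $(Q_{MM})^{-1}$, which gives $c=\varrho=1$.

For any function $g$,
$$g(\Gamma)_{\mathcal{CC}}=\frac{g(\lambda)+(q-1)g(q)}q\,\Pi_++\frac{g(\kappa_c)+(q-1)g(1)}q\,\Pi_-.\tag{8}$$
In particular, $q\Gamma_{\mathcal{CC}}$ has eigenvalues $\max\{q^2,\kappa_c+q-1\}$ and $\kappa_c+q-1$. Their ratio is at most $\kappa_o$, because $q^2\le\kappa_c\kappa_o$. Every $\Gamma_{OO}$ is a principal submatrix of $\Gamma_{\mathcal{CC}}$, so Assumption 1 holds.

Let $E=\Gamma(\Gamma+sI)^{-1}=(I+sQ)^{-1}$. By (2),
$$s(\Sigma_t^{-1})_{MM}=I-(I+sQ_{MM})^{-1}=I-\big(E_{MM}-E_{MO}E_{OO}^{-1}E_{OM}\big).$$
The $SS$ block involves only $h=E_{\mathcal{CC}}$, and it equals $I-((h^{-1})_{SS})^{-1}$. Applying (8) with $g(u)=u/(u+q)$ gives $h=h_+\Pi_++h_-\Pi_-$. Hence $((h^{-1})_{SS})^{-1}=f(U_{SS})$.

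The bounds on $h_\pm$ follow from (8) and $\lambda\ge q$. Finally, $h_-/h_+\le4/q\le1/4$ and $q\ge\frac{16}{17}\kappa_\star$, so
$$\log(1/\theta)=2\,\mathrm{artanh}\sqrt{h_-/h_+}\le\frac{16}{3\sqrt q}\le\frac6{\sqrt{\kappa_\star}}.\qquad∎$$

### B.2 Proof of Theorem 2

Let $N$ be the least integer with $N\equiv1\pmod q$ and $N\ge\kappa_\star\log^2(1/\epsilon)$. Take $U=\frac2N\mathbf 1\mathbf 1^\top-I$. Suppose that $n=L+2$ is less than $\frac1{12}\sqrt{\kappa_\star}\log(1/\epsilon)$. Then $N\ge2n^2$.

Give the network the input $z=\mathbf 1_S$, and put $\beta=|S|/N$. Since $U_{SS}\mathbf 1_S=(2\beta-1)\mathbf 1_S$, Lemma 1 gives
$$s\,z^\top\Sigma_t^{-1}z=|S|\,(1-f(2\beta-1))\le|S|.$$

Consider the quantity $\beta+s\alpha_t\mathbf 1_S^\top\tilde{\mathbf s}/N$. Absorb the two factors $P_S$ into $G_0$ and $G_L$. Each $G_l$ is affine in the mask bits, so this quantity is a polynomial of degree at most $L+1$ in them. By (1) and (4), it is within $\epsilon$ of
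$$\beta f(2\beta-1)=\frac{h_-\beta_0\beta}{\beta_0-\beta},\qquad\beta_0=\frac{h_+}{h_+-h_-}>1.$$
Averaging over all $S$ of a given size yields a univariate polynomial $p(\beta)$ of degree at most $L+1$, with the same error on $\{0,1/N,\dots,1\}$.

Let $r(\beta)=(\beta_0-\beta)p(\beta)-h_-\beta_0\beta$. It has degree at most $n$ and satisfies $|r|\le\beta_0\epsilon$ on these points. Markov's inequality on $[0,1]$ states that $\sup|r'|\le2n^2\sup|r|$. Since $N\ge2n^2$, it follows that $\sup_{[0,1]}|r|\le2\beta_0\epsilon$.

Among polynomials of degree $n$ bounded by one on an interval, the Chebyshev polynomial grows fastest outside it. As $2\beta_0-1=(\theta+\theta^{-1})/2$, we obtain
$$h_-\beta_0^2=|r(\beta_0)|\le2\beta_0\epsilon\,T_n(2\beta_0-1)\le2\beta_0\epsilon\,\theta^{-n}.$$
Thus $\epsilon\ge(4\kappa_\star)^{-1}e^{-6n/\sqrt{\kappa_\star}}>\sqrt\epsilon\cdot\sqrt\epsilon$, a contradiction. ∎

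## C Proof of Theorem 3

### C.1 Key Steps and Formal Statements

The true score correlates with $T_k(U_{SS})\xi_S$ for every $k$. We show that a stable network of depth less than $k$ does not. We first treat products of a special form, and then write the Jacobian of a smoothed network in that form.

In Appendices C and D, $U$ is any symmetric orthogonal matrix with $\max_{i,j}|U_{ij}|\le\mu\le1$. For (6) we may take $\mu=2/\sqrt N$. Let $b$ be uniform on $\{\pm1\}^N$, and put
$$S=\{i:b_i=1\},\qquad Z=\mathrm{diag}(b),\qquad w_k=U(ZU)^{k-1},\qquad w_0=Z.$$
From $Z=2P_S-I$ and $U^2=I$ we get $w_{k+1}=2UP_Sw_k-Zw_{k-1}$. Restricted to $S$, this is the Chebyshev recurrence. We obtain the classical identity for two reflections,
$$(w_k)_{SS}=T_k(U_{SS}).\tag{9}$$

Call a matrix $G(b)$ a *$K$-gate* if it is block diagonal, with one block of size at most $D\times D$ per token, and
$$\|G(b)\|\le1,\qquad\|G(b)-G(b')\|_F^2\le K^2\,\#\{i:b_i\ne b_i'\}.$$
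Each block may depend on all of $b$. Constants $C_k$ depend only on $k$.

**Lemma 2.** Let $0\le L<k$ and $J=G_0(b)W_1G_1(b)\cdots W_LG_L(b)$. Suppose the $W_l$ are deterministic contractions and the $G_l$ are $K$-gates, where $G_0$ has one row and $G_L$ one column per token. Then
$$|\mathbb E\langle J,w_k\rangle|\le C_k(K+D)\,\mu^{1/(4k)}N.$$

**Lemma 3.** Fix $L<k$. Let $F$ be a $(D,L,B)$-stable transformer on $N$ tokens with inputs $(\mathbf 1\{i\in S\},\xi_i)$, where $\xi$ is standard Gaussian and independent of $b$. If $D\log(2BD)=o(\log(1/\mu))$, then uniformly over $F$,
$$\mathbb E\langle F_S,\,T_k(U_{SS})\xi_S\rangle=o(N).$$

Both lemmas are proved in Appendix D.

### C.2 Proof of the Theorem

Let $k=L+1$ and $\psi=T_k(U_{SS})\xi_S$. Recall that $z=x+\sqrt sP_M\xi$.

*The network.* Condition on $x$ and on the noise outside $\mathcal C$, which are independent of $(b,\xi_{\mathcal C})$. For each $j\in\mathbb Z_N$, merge the $q$ tokens $(\cdot,j)$ into one, listing the grid token first. The result is a $(qD,L,\sqrt qB)$-stable transformer with the inputs of Lemma 3. Hence $\mathbb E\langle\tilde{\mathbf s}_S,\psi\rangle=o(N)$.

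*The true score.* Lemma 2 with $J=P_S$, together with (9), gives $\mathbb E\,\mathrm{tr}\,T_j(U_{SS})=o(N)$ for each $j\ge1$. For $j=0$ the expectation is $N/2$. Since $2T_jT_k=T_{j+k}+T_{|j-k|}$,
$$\frac1N\mathbb E\,\mathrm{tr}\big[T_j(U_{SS})T_k(U_{SS})\big]\to\frac14\mathbf 1\{j=k\}.$$
In particular, $\mathbb E\|\psi\|^2/N\to1/4$.

The Poisson kernel gives the expansion $f=\sqrt{h_+h_-}\,\big(1+2\sum_{j\ge1}\theta^jT_j\big)$, which converges uniformly on $[-1,1]$. By (1) and Lemma 1,
$$\frac1N\mathbb E\langle\sigma_t\mathbf s^*_S,\psi\rangle=\frac1N\mathbb E\,\mathrm{tr}\big[(f(U_{SS})-I)\,T_k(U_{SS})\big]\to\frac12\sqrt{h_+h_-}\,\theta^k.$$

*Conclusion.* Apply Cauchy–Schwarz to $\mathbb E\langle\sigma_t(\mathbf s^*-\tilde{\mathbf s})_S,\psi\rangle$ and use $H=qN$. This yields
$$\liminf\ \mathrm{Err}_{t_\star}^2\ge\frac{h_+h_-\theta^{2k}}q\ge\frac{\theta^{2k}}{4q^2}.$$
The bound on $\theta$ in Lemma 1 finishes the proof. ∎

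## D Proofs of Supporting Lemmas

### D.1 Proof of Lemma 2

**Step 1: Removing repeated indices.** The entries of $w_k$ are sums over paths:
$$(w_k)_{i_0i_k}=\sum_{i_1,\dots,i_{k-1}}U_{i_0i_1}b_{i_1}U_{i_1i_2}\cdots b_{i_{k-1}}U_{i_{k-1}i_k}.$$
Let $w_k^{\ne}$ keep only the terms in which $i_1,\dots,i_{k-1}$ are distinct. We claim that
$$\mathbb E\|w_k-w_k^{\ne}\|_F^2\le C_k\mu^2N.\tag{10}$$
For $k\le2$ the two matrices are equal.

For $k\ge2$, let $\chi$ color the tokens independently and uniformly with $k-1$ colors. Let $Z_a$ be the restriction of $Z$ to color $a$. Then
$$w_k^{\ne}=(k-1)^{k-1}\,\mathbb E_\chi[UZ_1U\cdots Z_{k-1}U].\tag{11}$$
For $k=1$ we read (11) as $w_1^{\ne}=U$, with no coloring.

Now write
$$w_{k+1}-w_{k+1}^{\ne}=UZ(w_k-w_k^{\ne})+(UZw_k^{\ne}-w_{k+1}^{\ne}).$$
The last bracket collects the paths whose new index equals exactly one $i_a$. With $\mathrm{Diag}$ denoting the diagonal part, it equals
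$$(k-1)^{k-1}\sum_{a=1}^{k-1}\mathbb E_\chi\big[UZ\,\mathrm{Diag}(UZ_1\cdots Z_{a-1}U)\,Z_aU\cdots Z_{k-1}U\big].$$
For $a=1$ the matrix inside $\mathrm{Diag}$ is $U$. For fixed $\chi$, different colored paths give orthogonal monomials in $b$. So the $i$-th entry of the diagonal factor has second moment at most
$$\sum_{i_1,\dots,i_{a-1}}U_{ii_1}^2\cdots U_{i_{a-1}i}^2\le\mu^2.$$
All other factors are contractions, and (10) follows by induction.

**Step 2: Giving each gate its own noise.** Let $u,g^0,\dots,g^L$ be independent standard Gaussian vectors, and let $\eta\in(0,1]$. Put $b=\mathrm{sign}(u)$, $b^l=\mathrm{sign}(u+\eta g^l)$ and
$$\tilde J=G_0(b^0)W_1\cdots W_LG_L(b^L).$$
Each bit flips with probability at most $\eta$. Replacing the gates one at a time gives $\mathbb E\|J-\tilde J\|_F\le kK\sqrt{\eta N}$. Both $w_k$ and $\tilde J$ have Frobenius norm at most $\sqrt N$, so (10) yields
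$$|\mathbb E\langle J,w_k\rangle-\mathbb E\langle\tilde J,w_k^{\ne}\rangle|\le C_k(K\sqrt\eta+\mu)N.\tag{12}$$

Let $\varphi$ be the standard normal density, and let $\tau(v)=\varphi(v)^{-1}\int_{|v|}^\infty\varphi$, which lies in $(0,2)$. Integration by parts gives $\mathbb E[\mathrm{sign}(u_i)p(u_i)]=\mathbb E[\tau(u_i)p'(u_i)]$ for smooth $p$ with bounded derivative. Differentiating $\mathbb E[\tilde J\mid u]$ in $u_i$ inserts the factor $\eta^{-1}\sum_lg_i^l$. Thus, for distinct indices,
$$\mathbb E[b_{i_1}\cdots b_{i_{k-1}}\tilde J]=\eta^{-(k-1)}\,\mathbb E\Big[\tilde J\prod_{a=1}^{k-1}\Big(\tau(u_{i_a})\sum_{l=0}^Lg^l_{i_a}\Big)\Big].\tag{13}$$

Expanding the product assigns each position $a\in\{1,\dots,k-1\}$ to a gate. Fix $u$, $\chi$ and one assignment, and let $I_l$ be the set of positions assigned to gate $l$. Define
$$\bar G_l(i_{I_l})=\mathbb E_{g^l}\Big[G_l(b^l)\prod_{a\in I_l}\tfrac12\tau(u_{i_a})\,\mathbf 1\{\chi(i_a)=a\}\,g^l_{i_a}\Big].$$
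By (11), (13) and the independence of the $g^l$, the quantity $|\mathbb E\langle\tilde J,w_k^{\ne}\rangle|$ is at most $C_k\eta^{-(k-1)}$ times the supremum of
$$\Big|\sum_{i_0,\dots,i_k}U_{i_0i_1}\cdots U_{i_{k-1}i_k}\,(\bar G_0W_1\cdots W_L\bar G_L)_{i_0i_k}\Big|.\tag{14}$$

The colored Gaussian monomials are orthonormal. Bessel's inequality therefore gives $\sum_{i_{I_l}}\bar G_l\bar G_l^\top\preceq I$. Applying this from the last gate to the first,
$$\sum_{i_1,\dots,i_{k-1}}\|\bar G_0W_1\cdots W_L\bar G_L\|_F^2\le N.\tag{15}$$

**Step 3: Two positions share a gate.** We show that (14) is at most $D\mu N$.

Assign position $0$ to gate $0$, and set to zero all blocks of $\bar G_0$ except that of token $i_0$. Do the same with position $k$ and gate $L$. Call the resulting matrices $\hat G_0,\dots,\hat G_L$. Define two arrays indexed by $(j,i_0,\dots,i_k,j')$:
$$\mathcal J=(\hat G_0W_1\cdots W_L\hat G_L)_{jj'},\qquad\mathcal U=\mathbf 1\{j=i_0\}\,U_{i_0i_1}\cdots U_{i_{k-1}i_k}\,\mathbf 1\{i_k=j'\}.$$
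The array $\mathcal J$ vanishes unless $j=i_0$ and $j'=i_k$, and in that case the zeroing has no effect. So (14) equals $|\langle\mathcal J,\mathcal U\rangle|$, and (15) gives $\|\mathcal J\|_F\le\sqrt N$.

There are $k+1$ positions and only $L+1\le k$ gates. Hence some gate receives a set $I$ of at least two positions. View both arrays as matrices, with rows indexed by $i_I$ and columns by all other indices.

The rows of $\mathcal J$ are the values of one fixed linear map at block-diagonal matrices. So $\mathcal J$ has rank at most $ND^2$, and its nuclear norm is at most $DN$. It remains to show that $\mathcal U$ has spectral norm at most $\mu$.

Let $a=\min I$ and $e=\max I$, so that $a<e$. Test $\mathcal U$ against unit arrays $X$ on the rows and $Y$ on the columns. As $i_a$ varies, the arrays $\mathbf 1\{j=i_0\}U_{i_0i_1}\cdots U_{i_{a-1}i_a}$ in the indices to the left of position $a$ are orthonormal. The same holds to the right of position $e$. Summing out these indices turns $Y$ into an array $Y'$ of norm at most one. It is indexed by $i_a$, $i_e$ and the intermediate positions outside $I$.

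For fixed $i_a$ and $i_e$, the remaining factor satisfies
$$\sum_{i_{a+1},\dots,i_{e-1}}U_{i_ai_{a+1}}^2\cdots U_{i_{e-1}i_e}^2\le\mu^2.$$
Two applications of Cauchy–Schwarz give
$$|X^\top\mathcal UY|\le\mu\sum_{i_a,i_e}\|X(i_a,i_e,\cdot)\|\,\|Y'(i_a,i_e,\cdot)\|\le\mu.$$

Combining this with (12),
$$|\mathbb E\langle J,w_k\rangle|\le C_k\big(K\sqrt\eta+\mu+D\mu\,\eta^{-(k-1)}\big)N.$$
Take $\eta=\mu^{1/(2k)}$. ∎

### D.2 Proof of Lemma 3

**Step 1: Smoothing.** Extend each $A^l$ to all of $\mathbb R^{D\times N}$ by clipping its input. Fix $\delta\in(0,1]$. Replace each map $p$ among $A^l$, $\phi^l_i$ and $\phi^0_i(m_i,\cdot)$ by $\tilde p(y)=\mathbb E\,p(y+\delta\zeta)$, with $\zeta$ standard Gaussian.

This preserves the Lipschitz constants and keeps the states in $[-B,B]^D$. It moves each layer by at most $B\delta\sqrt{DN}$, so the smoothed network satisfies
$$\|\tilde F-F\|\le(2L+1)B^{2L+1}\delta\sqrt{DN}.\tag{16}$$
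Since $\nabla\tilde p(y)=\delta^{-1}\mathbb E[p(y+\delta\zeta)\zeta^\top]$, Bessel's inequality gives
$$\|\nabla\tilde p(y)-\nabla\tilde p(y')\|_F\le(B/\delta)\|y-y'\|.\tag{17}$$
By (9) and Gaussian integration by parts in $\xi$,
$$\mathbb E\langle\tilde F_S,T_k(U_{SS})\xi_S\rangle=\mathbb E\langle P_S(\nabla_\xi\tilde F)P_S,\,w_k\rangle.\tag{18}$$

**Step 2: Factoring the attention Jacobian.** Fix an attention map $A$. Let $W(Y')$ be its almost-everywhere Jacobian at $Y'$, with the diagonal blocks removed. Then $\|W(Y')\|\le2B$. Because $A$ is a sum of pair functions, block $(i,j)$ of $W(Y')$ depends only on $(y_i',y_j')$.

Draw the $y_i'$ independently from $\mathcal N(0,4B^2I_D)$. Let $\ell(y',y)$ be the density of $\mathcal N(y,\delta^2I_D)$ with respect to this law. For $y\in[-B,B]^D$ we have $\|y'\|^2\le2\|y'-y\|^2+2DB^2$, and hence
$$\ell(y',y)\le(3B/\delta)^De^{-\|y'-y\|^2/(4\delta^2)},\qquad\|\nabla_y\ell(y',y)\|\le(3B/\delta)^D/\delta.\tag{19}$$

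Put $R(Y,Y')=\mathrm{diag}(\ell(y'_i,y_i)I_D)$. A change of measure in each off-diagonal block gives
$$\nabla\tilde A(Y)=\Delta(Y)+\mathbb E_{Y'}\big[R(Y,Y')\,W(Y')\,R(Y,Y')\big],\tag{20}$$
where $\Delta(Y)$ is the block diagonal of $\nabla\tilde A(Y)$. In (20), only block-diagonal factors depend on the state $Y$.

**Step 3: Applying Lemma 2.** Expand $P_S(\nabla_\xi\tilde F)P_S$ by the chain rule and (20), with an independent $Y'$ for each layer. Condition on $\xi$ and on all the $Y'$. We obtain $2^L$ products, each containing at most $L$ matrices $W(Y')$. These matrices do not depend on $b$, and all other factors are block diagonal.

Flipping $n$ bits of $b$ moves the input states by at most $2B\sqrt{Dn}$. It moves every later state and attention output by at most $2B^{2L+1}\sqrt{Dn}$. It changes at most $n$ blocks of $P_S$ and of the input Jacobian.

By (17) and (19), each run of adjacent block-diagonal factors therefore becomes a $K$-gate after division by $K=(3BD/\delta)^{C_kD}$. We also have $\|T_k(U_{SS})\|\le1$. Combining Lemma 2 with (16) and (18), and enlarging $C_k$, we get
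$$\frac1N\big|\mathbb E\langle F_S,T_k(U_{SS})\xi_S\rangle\big|\le(2L+1)B^{2L+1}\sqrt D\,\delta+(3BD/\delta)^{C_kD}\mu^{1/(4k)}.$$

Fix $\beta\in(0,1)$ and choose $\delta=\beta/(B^{2L+1}\sqrt D)$. The first term equals $(2L+1)\beta$. The second tends to zero because $D\log(2BD)=o(\log(1/\mu))$. Letting $\beta\to0$ completes the proof. ∎
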